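# Space-Optimal Sliding-Window Matrix Multiplication in Nearly $\epsilon^{-2/3}$ Deterministic Time per Nonzero

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate matrix multiplication (AMM) over a sliding window maintains a small summary of $X_WY_W^\top$, where $X_W$ and $Y_W$ hold the last $N$ columns of two streams. For total dimension $d$ and squared column norms in $[1,R]$, the space needed is $\Theta(\frac d\epsilon\log R)$, up to the word size. The published space-optimal algorithms have update-time bounds of at least $d/\epsilon$, however sparse the input is. Xian, Guo, Zhang and Wang left open whether the time can be made linear in the number of nonzeros.

We answer this question with SSC, a deterministic algorithm that keeps the optimal space. An update with $z$ nonzeros takes $O((z/\epsilon+1/\epsilon^2)\log d)$ time in the worst case. Our main result lowers the cost per nonzero polynomially. For every $\gamma>0$ there is a constant $c$ such that, when $d\ge\epsilon^{-c}$, an update takes $O((z\,\epsilon^{-2/3-\gamma}+\epsilon^{-c})\log^3d)$ time in the worst case. Neither bound depends on $N$ or $R$.

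## 1 Introduction

Products of two data matrices record co-occurrence: words against users, queries against advertisements, or features against labels. When the columns arrive as a stream, often only the latest $N$ of them matter. These applications are also very sparse. The dimension is the size of a vocabulary, while a single column has few nonzeros.

Frequent Directions (FD) [6] and Co-occurring Directions [5] summarize a whole stream in $O(d/\epsilon)$ words. Yin et al. [3] carried FD over to sliding windows using the snapshots of Lee and Ting [8]. Xian et al. [1] and Yao et al. [2] did the same for AMM, with $O(\frac d\epsilon\log R)$ words and a lower bound of as many bits. AeroSketch [4] removed the cubic term from their update time by using randomized iterations. All of these algorithms perform dense work on every arriving column.

Sparsity has been exploited when nothing expires. Sparse FD [9] and sparse Co-occurring Directions [10, 11] buffer the input and run a randomized block power method, which costs $\tilde O(1/\epsilon)$ per nonzero. Random sampling is faster [13] and can accelerate FD [12], but it fails with some probability and assumes that the stream does not react to the sketch. For dense matrices with bounded entries, fast deterministic algorithms appear in [14].

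We introduce SSC (Sparse Snapshot Cascade), which is deterministic, handles expiry in optimal space, and is linear in the number of nonzeros. This settles the problem posed in the conclusion of [1]. In high dimension its cost per nonzero is also polynomially smaller than that of the randomized methods [9–11], which do not handle expiry. Table 1 compares the bounds.

**Table 1.** Here $d=d_x+d_y$, and $z$ is the number of nonzeros in the update. The bounds in the first three rows are amortized, and ours are worst-case.

| Algorithm | Deterministic | Space | Update time |
|---|---|---|---|
| [10, 11], no expiry | no | $d/\epsilon$ | $\tilde O(z/\epsilon+1/\epsilon^2)$ |
| [1, 2] | yes | $\frac d\epsilon\log R$ | $(d/\epsilon+1/\epsilon^3)\log R$ |
| AeroSketch [4] | no | $\frac d\epsilon\log R$ | $\frac d\epsilon\log d\log R$ |
| SSC, Theorem 2(a) | yes | $\frac d\epsilon\log R$ | $(z/\epsilon+1/\epsilon^2)\log d$ |
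| SSC, Theorem 2(b) | yes | $\frac d\epsilon\log R$ | $(z\epsilon^{-2/3-\gamma}+\epsilon^{-c})\log^3d$ |

The main idea is to take snapshots of the error of a deterministic sample. Let $l\approx1/\epsilon$. In a block of $b$ columns we keep a reweighted subset, chosen so that the error has small Frobenius norm. Only about $r=l^2/b$ directions of that error can then become too large, and we record them as corrections. The corrections have little total mass, so a sketch of size $r$ suffices for them. Processing a block costs about $\sqrt b$ per nonzero, and sketching the corrections costs about $r$ per nonzero. These balance at $b=l^{4/3}$ and $r=l^{2/3}$.

Several ingredients have earlier sources. Halving by signs comes from discrepancy theory [15, 16], and the Frobenius-norm potential from Frieze and Kannan [17]. A sample combined with a correction also underlies the debiasing protocol of [18]. We use the dense/sparse split of Yuster and Zwick [19], a barrier in the style of [21], and the buffering of [9]. The cascade is modelled on exponential histograms [22], and the worst-case bounds use global rebuilding [23].

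## 2 Preliminaries

### 2.1 Notations and Basic Concepts

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\mathrm{nnz}$ for the number of nonzeros. As in [1–6], arithmetic is exact, a word holds one number, and an $m\times m$ symmetric eigendecomposition takes $O(m^3)$ time. Input columns are given in sparse form. A zeroed scratch array of length $d$ lets us accumulate and clear a sparse vector in time proportional to the entries touched.

**Coordinates.** Suppose $AA^\top=FF^\top$, where $F$ has full column rank. Then $U=F^+A$ has orthonormal rows and $A=FU$. A computation on the rows of $A$ can therefore be run on the rows of $F$. A resulting vector $u$ represents the combination $(u^\top F^+)A$ of the rows of $A$.

### 2.2 Problem Definition

**Definition 1** ([1]). Pairs $(x_t,y_t)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ arrive with $\|x_t\|^2,\|y_t\|^2\in[1,R]$. At time $T\ge N$, the columns of $X_W$ and $Y_W$ are those with $T-N<t\le T$. A query must return $A_W,B_W$ with
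$$\|X_WY_W^\top-A_WB_W^\top\|\le\epsilon\|X_W\|_F\|Y_W\|_F.\tag{1}$$

Throughout, $d=d_x+d_y$, $1\le1/\epsilon\le d$, and $2\le R\le2^d$. Unit-norm streams are covered by $R=2$. We set
$$l=\lceil656/\epsilon\rceil,\qquad h=\lceil\log_2d\rceil.$$

Following [7], we stack each pair into one vector $a_t=(\alpha x_t,\,y_t/\alpha)$, with $\alpha^2=\|y_t\|/\|x_t\|$. Let $\pi(M)$ be the upper-right $d_x\times d_y$ block of $M$. Then
$$\pi(a_ta_t^\top)=x_ty_t^\top,\qquad\|a_t\|^2=2\|x_t\|\|y_t\|\in[2,2R],\qquad\|\pi(M)\|\le\|M\|.$$
Let $J$ negate the first $d_x$ coordinates. Then $\pi(Jaa^\top J)=-\pi(aa^\top)$, so a negative term can be treated as an ordinary update, as in the analysis of [1].

An *item* is a pair $(a,t)$ of a vector and a timestamp, and its *mass* is $\|a\|^2$. A *list* $\mathcal I$ is a sequence of items sorted by timestamp. Its total mass is $\mu(\mathcal I)$. Define
$$P_\tau(\mathcal I)=\sum_{(a,t)\in\mathcal I,\ t\ge\tau}\pi(aa^\top),\qquad\operatorname{dist}(\mathcal I,\mathcal I')=\max_\tau\|P_\tau(\mathcal I)-P_\tau(\mathcal I')\|.$$
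This distance satisfies the triangle inequality and is subadditive under unions of lists. Deleting items of total mass $m$ moves a list by at most $m$.

### 2.3 Frequent Directions

**Lemma 1** (shrinking [6]). *Let $M\succeq0$, and let $\delta$ be its $(r+1)$-st largest eigenvalue, or $0$ if there is none. The positive part $M'$ of $M-\delta I$ has rank at most $r$. The loss $D=M-M'$ satisfies $D\succeq0$ and $r\|D\|\le\operatorname{tr}D$.*

A sum of losses has the same two properties. If $M=K^\top K$ and $KK^\top=\sum_i\lambda_iu_iu_i^\top$, then $M'=K'^\top K'$, where the rows of $K'$ are $\sqrt{1-\delta/\lambda_i}\,u_i^\top K$ for $\lambda_i>\delta$.

### 2.4 Rectangular Matrix Multiplication

**Lemma 2** (Lotti and Romani [20]). *For every $\beta\in(0,1)$ there is an integer $\kappa\ge1$ such that $O(m^{\kappa+1+\beta})$ operations suffice to multiply an $m\times m^\kappa$ matrix by an $m^\kappa\times m$ matrix, or an $m\times m$ matrix by an $m\times m^\kappa$ matrix.*

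If the long dimension is an arbitrary $p$, we cut it into chunks of length $m^\kappa$. The product then takes $O((p+m^\kappa)m^{1+\beta})$ time and $O(m^{\kappa+2})$ extra space. We fix $\gamma\in(0,1)$, set $\beta=\gamma/2$, and take $\kappa$ from Lemma 2. Constants may depend on $\gamma$.

## 3 Our Solution

This section compresses one batch of sparse items while preserving all of its suffixes. Section 4 assembles the batches into a window.

### 3.1 Algorithm Description

**Sketch Structure.** A linear combination of sparse vectors can be dense, so we store its coefficients instead. A *packet* consists of a sparse matrix $A_g$ with $n_g$ rows and a coefficient matrix $C_g$ with at most $\min(r,n_g)$ rows. Its items are the rows of $C_gA_g$, each with a timestamp. A single sparse item is a packet with $C_g=1$.

A *packed list* is a union of packets. We write $n=\sum_gn_g$ and $z=\sum_g\mathrm{nnz}(A_g)$. The sparse rows are read-only and may be shared between packets.

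**Lemma 3.** *Let a packed list have mass $\mu$, and let $M=\sum aa^\top$ over its items. We can compute a matrix $B$ with at most $r$ rows such that $0\preceq M-B^\top B\preceq(\mu/r)I$. This takes $O((zr+(n+d)r^2)\log2n)$ time and $O((n+d)r)$ working space.*

**Registering Snapshots.** Algorithm 1 keeps a residual $E\succeq0$ and monitors it only on the range of a matrix $Q$ with orthonormal columns. Its snapshots need not be singular vectors of $E$.

> **Algorithm 1: Scan$(\mathcal I,\theta,Q,E)$**
>
> For each item $(a,t)$ of $\mathcal I$, in order:
> 1. If $\|a\|^2>\theta/4$, call the item *heavy*, output it unchanged, and move to the next item.
> 2. Set $p=Q^\top a$. While $p^\top(\theta I-Q^\top EQ)^{-1}p>1/2$:
>    - set $v=Q(\theta I-Q^\top EQ)^{-1}p$ and $f=Ev/\sqrt{v^\top Ev}$;
>    - output the snapshot $(f,t)$ and set $E\leftarrow E-ff^\top$.
> 3. Set $E\leftarrow E+aa^\top$.

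**Lemma 4.** *If $E\succeq0$ and $Q^\top EQ\prec\theta I$ hold initially, they hold throughout Scan. Every snapshot created in Step 2 has mass greater than $\theta/2$.*

We define Compress$(\mathcal I,r)$ as follows. Compute $B$ by Lemma 3, and let $Q$ be an orthonormal basis of its row space. Then run Scan with $\theta=\mu(\mathcal I)/r$ and $E=0$.

**Lemma 5.** *On a packed list $\mathcal I$ of mass $\mu$, Compress returns a list $\mathcal I'$ of at most $4r$ explicit items, with $\mu(\mathcal I')\le\mu$ and $\operatorname{dist}(\mathcal I,\mathcal I')\le2\mu/r$. It meets the time and space bounds of Lemma 3.*

### 3.2 A Fast Compression Algorithm

Running Compress with $r=l$ costs about $l$ per nonzero. To go below this, we apply it only to corrections of small mass.

> **Algorithm 2: Halve$(\mathcal B,\delta)$**
>
> 1. Set $Z=0$. For each item $(a_i,t_i)$ of $\mathcal B$, in order:
>    - choose $\sigma_i\in\{\pm1\}$ with $\sigma_ia_i^\top Za_i\le0$, and set $Z\leftarrow Z+\sigma_ia_ia_i^\top$;
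>    - take an orthonormal eigenbasis of $Z$, and for each eigenpair $(\lambda,u)$ with $|\lambda|>\delta$, record $(\lambda,u,t_i)$ and subtract $\lambda uu^\top$ from $Z$.
> 2. If $\sum_i\sigma_i\|a_i\|^2<0$, negate every $\sigma_i$ and every recorded $\lambda$.
> 3. Return the kept list $\mathcal K=\{(\sqrt2a_i,t_i):\sigma_i=-1\}$ and the correction list $\mathcal C$. A record $(\lambda,u,t)$ contributes $(\sqrt\lambda\,u,t)$ to $\mathcal C$ if $\lambda>0$, and $(\sqrt{-\lambda}\,Ju,t)$ otherwise.

**Lemma 6.** *Let $\mathcal B$ consist of $m\le b$ items, each of mass at most $w$, with $z$ nonzeros in total. Then*
$$\mu(\mathcal K)\le\mu(\mathcal B),\quad|\mathcal C|\le\frac{mw^2}{\delta^2},\quad\mu(\mathcal C)\le\frac{mw^2}{\delta},\quad\operatorname{dist}(\mathcal B,\mathcal K\cup\mathcal C)\le2\delta.$$
*If $\delta\ge w$, Halve takes $O(zb^{1/2+\beta}+b^{\kappa+3})$ time and $O(z+b^{\kappa+2})$ working space. It returns the items of $\mathcal C$ as coefficients on the $2m$ sparse vectors $a_i$ and $Ja_i$.*

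> **Algorithm 3: FastCompress$(\mathcal I)$**, for $n$ sparse items of total mass $\mu$
>
> 1. Set $r=\lceil l^{2/3}\rceil$, $b=r^2h^2$, and $w_j=2^j\mu/(nl)$. Delete the items of mass at most $w_0$.
> 2. For $j=1,2,\dots$, while $w_j\le\mu/b$:
>    - cut the items of mass at most $w_j$ into consecutive blocks of $b$ items, allowing a shorter last block;
>    - run Halve on each block with $\delta_j=bw_j/(lh)$;
>    - replace each block by its kept list, and set its corrections aside.
> 3. Let $\mathcal C$ be the union of all corrections. Return the remaining items together with Compress$(\mathcal C,r)$.

**Theoretical Analysis.** Given an overhead $s_0$, define the *size* of an item as $\mathrm{nnz}(a)+s_0$. Sizes add over lists. We consider two settings.

| Setting | Routine | $s_0$ | Rate $\rho$ | Output count $q$ |
|---|---|---|---|---|
| (a) | Compress with $r=l$ | $l$ | $lh$ | $4l$ |
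| (b) | FastCompress | $l^{2\kappa+6}$ | $l^{2/3+\gamma}h^3$ | $2b+4r$ |

Setting (b) is used only when $s_0=O(d)$ and $h\le l^{1/3}$.

**Theorem 1.** *In either setting, let $\mathcal I$ be a list of size at most $dl$ and mass $\mu$. The routine returns a list $\mathcal I'$ of at most $q$ items, whose timestamps occur in $\mathcal I$, such that*
$$\mu(\mathcal I')\le4\mu,\qquad\operatorname{dist}(\mathcal I,\mathcal I')\le13\mu/l.$$
*It takes $O(dl\rho)$ time and $O(dl)$ space.*

## 4 General Unnormalized Model

We now maintain a window whose mass can be anywhere in $[2N,2NR]$. Let $L=\lceil\log_2(24R)\rceil+1$.

### 4.1 Algorithm Description

**Multi-Layer Sketch Structure.** The *cascade* has layers $0,\dots,L$. Layer $j$ holds a queue $S_j$ of dense items, a threshold $\theta_j=2^jN/l$, and a residual $E_j$, initially zero. The residual satisfies $0\preceq E_j\prec\theta_jI$ and is stored as at most $l$ dense vectors.

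In [1–3], every update is sent to every layer. Here a layer receives only the overflow of the layer below. Items enter one at a time, in timestamp order, through Insert$(0,\cdot)$.

> **Algorithm 4: Insert$(j,\mathcal G)$**
>
> 1. Append the group $\mathcal G$ to $S_j$. If $|S_j|<128l$, stop.
> 2. Remove the oldest $16l$ items of $S_j$ as a batch. If $j=L$, discard the batch and stop.
> 3. If at least $8l$ of these items have mass greater than $\theta_j/4$, let $\mathcal G'$ be the batch itself.
> 4. Otherwise, run Scan on the batch with threshold $\theta_j$ and residual $E_j$, where $Q$ spans the batch and the range of $E_j$. Let $\mathcal G'$ be the output. Shrink $E_j$ to rank $l$ by Lemma 1.
> 5. Call Insert$(j+1,\mathcal G')$.

**Lemma 7.** *Let $\mathcal F$ be the list inserted so far, and let $\mathcal S$ be the list stored in the queues. Fix $\tau$, and call an item* live *if its timestamp is at least $\tau$. Suppose that the live items of $\mathcal F$ have total mass at most $\nu$, where $N\le\nu<2^LN$. Then*
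$$\|P_\tau(\mathcal F)-P_\tau(\mathcal S)\|\le13\nu/l,$$
*and the live items of $\mathcal S$ have total mass at most $11\nu$.*

*The cascade uses $O(dlL)$ space. Any $k$ consecutive insertions take $O((k+lL)d\varphi)$ time, where $\varphi=l$ in setting (a) and $\varphi=l^\beta$ in setting (b).*

**Update Algorithm.** Each new item $(a_t,t)$ is appended to a sparse buffer. When the size of the buffer reaches $dlL$, we seal it, open a new buffer, and start the following background job.

> **Algorithm 5: Flush**
>
> 1. Ignore the items that had already expired when the buffer was sealed.
> 2. Cut the rest into *pieces*, from newest to oldest. For a piece $\mathcal I$, let $u(\mathcal I)$ be $N$ plus the mass of the newer items in this buffer. A piece always takes its first item. It takes further items as long as its size stays at most $dl$ and its mass stays at most $u(\mathcal I)$.
> 3. Copy the cascade. From the oldest piece to the newest, compress the piece by Theorem 1 and insert the result into the copy. A piece with one item is inserted unchanged.
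> 4. Replace the cascade by the copy and release the sealed buffer.

Before an item of size $s$ is appended, the update executes $C\rho s$ steps of the pending job, where $C$ is a sufficiently large constant.

**Query Algorithm.** Set $\tau=T-N+1$. Collect the live items in the cascade and in the two buffers, ignoring the unfinished copy. Apply Lemma 3 to them with $r=l$. Split the result by columns as $B=[B_x\ B_y]$, and return $A_W=B_x^\top$ and $B_W=B_y^\top$.

**Theoretical Analysis.** The following is our main result.

**Theorem 2.** *SSC is deterministic and uses $O(\frac d\epsilon\log R)$ words. At every time $T\ge N$, a query returns matrices with $O(1/\epsilon)$ columns that satisfy (1), in $O(d\epsilon^{-2}\log R\log d)$ time. Let $z_t=\mathrm{nnz}(x_t)+\mathrm{nnz}(y_t)$.*

*(a) The worst-case time of update $t$ is $O\big((z_t/\epsilon+1/\epsilon^2)\log d\big)$.*

*(b) For every $\gamma\in(0,1)$ there is a constant $c$ such that, if $d\ge\epsilon^{-c}$, the worst-case time of update $t$ can be made*
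$$O\big((z_t\,\epsilon^{-2/3-\gamma}+\epsilon^{-c})\log^3d\big).$$

Up to the word size, the space matches the lower bound of [1, 2] for general streams. All proofs are in Appendix A.

## 5 Conclusion

We gave a deterministic, space-optimal algorithm for AMM over sliding windows whose update time is linear in the number of nonzeros. In high dimension its cost per nonzero is polynomially below $1/\epsilon$.

We do not prove that the exponent $2/3$ is optimal, and a deterministic cost per nonzero that is independent of $\epsilon$ remains open. The analysis assumes exact arithmetic, and we report no experiments. Part (a) uses only elementary matrix operations, whereas part (b) inherits the large constants of fast matrix multiplication.

## A Proofs

### A.1 Proof of Lemma 3

Place the packets at the leaves of a balanced binary tree. For a node $v$, let $A_v$ stack the sparse matrices below it, with $n_v$ rows and $z_v$ nonzeros. The node stores a matrix $W_v$ with at most $\min(r,n_v)$ rows, which represents the sketch $W_vA_v$. At a leaf, $W_v=C_g$.

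At an internal node with children $1$ and $2$, let $W=\operatorname{diag}(W_1,W_2)$ and $K=WA_v$. We compute $KK^\top$ one column at a time. For a row $w^\top$ of $W$, accumulate $A_v^\top w$ in the scratch array, multiply by $A_v$ and then by $W$, and clear the array. There are at most $\min(2r,n_v)$ columns, each costing $O(z_v+n_vr)$.

The eigendecomposition of $KK^\top$ costs $O(n_vr^2)$. By the formula after Lemma 1, shrinking $K^\top K$ to rank $r$ multiplies $K$ on the left by a known matrix. Applying that matrix to $W$ gives $W_v$, in $O(n_vr^2)$ time.

Each level of the tree thus takes $O(zr+nr^2)$ time and $O(nr)$ space, and only two levels are kept at once. At the root we form $B=W_vA_v$ explicitly.

The matrix $M-B^\top B$ is the sum of the shrinking losses. It is therefore positive semidefinite, and its norm is at most $\operatorname{tr}(M-B^\top B)/r\le\mu/r$. ∎

### A.2 Proof of Lemma 4

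Write $G=Q^\top EQ$, $y=(\theta I-G)^{-1}p$, and $\alpha=p^\top y$. Suppose the loop body runs, so that $\alpha>1/2$ and $\|p\|^2\le\theta/4$. By Cauchy–Schwarz, $\|y\|\ge\alpha/\|p\|$. Hence
$$\frac{y^\top(\theta I-G)y}{\|y\|^2}=\frac\alpha{\|y\|^2}\le\frac{\|p\|^2}\alpha<\frac\theta2.$$
Since $v=Qy$, this gives $v^\top Ev>\frac\theta2\|v\|^2$. Consequently
$$\|f\|^2=\frac{\|Ev\|^2}{v^\top Ev}\ge\frac{v^\top Ev}{\|v\|^2}>\frac\theta2.$$

For every $x$ we have $(x^\top Ev)^2\le(x^\top Ex)(v^\top Ev)$, so $0\preceq E-ff^\top\preceq E$. Both invariants therefore survive the snapshot. The trace of $E$ falls by more than $\theta/2$, so the loop terminates.

When it ends, $\alpha\le1/2$, which implies $pp^\top\preceq\frac12(\theta I-G)$. Thus $G+pp^\top\prec\theta I$, and Step 3 also preserves the invariants. ∎

### A.3 Proof of Lemma 5

**Accuracy.** Between items, $E$ equals $\sum aa^\top$ over the inputs so far, minus the same sum over the outputs so far. By Lemma 4, $0\preceq E\preceq M$. Taking traces gives $\mu(\mathcal I')\le\mu$. Every output has mass greater than $\theta/4$, so there are at most $4r$ outputs.

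Write a unit vector as $x=x_1+x_2$, with $x_1$ in the range of $Q$ and $x_2$ orthogonal to it. Lemma 4 gives $x_1^\top Ex_1\le\theta\|x_1\|^2$. Since $Bx_2=0$, Lemma 3 gives $x_2^\top Ex_2\le x_2^\top Mx_2\le\theta\|x_2\|^2$. Therefore
$$\|E^{1/2}x\|\le\sqrt\theta\,(\|x_1\|+\|x_2\|)\le\sqrt{2\theta},$$
and $0\preceq E\preceq2\theta I$ at all times.

Let $E_\tau$ be the residual after all inputs with timestamps below $\tau$ have been processed. Then
$$P_\tau(\mathcal I)-P_\tau(\mathcal I')=\pi(E_{\rm end}-E_\tau).$$
Both residuals lie between $0$ and $2\theta I$, so this difference has norm at most $2\theta=2\mu/r$.

**Cost.** Let $V$ be the matrix whose rows are the items. It has at most $n$ rows. Through the packets, a product with $V$ or $V^\top$ takes $O(z+nr+d)$ time, and $r$ such products give all the vectors $p$. Expanding each item in the scratch array gives all the masses in $O((z+n)r)$ time. Sorting takes $O(n\log2n)$ time, and computing $Q$ takes $O(dr^2)$.

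We maintain $(\theta I-G)^{-1}$ by the Sherman–Morrison formula, at a cost of $O(r^2)$ per test or change. The matrix $E$ is never formed. When a snapshot is needed, we compute
$$Ev=V^\top\Lambda Vv-\sum_ff(f^\top v),$$
where the diagonal $0/1$ matrix $\Lambda$ selects the items already added in Step 3, and the sum is over the earlier snapshots. Each of the at most $4r$ outputs therefore costs $O(z+(n+d)r)$. All stored data fit in $O((n+d)r)$ words. ∎

### A.4 Proof of Lemma 6

**Accuracy.** Adding $\sigma_ia_ia_i^\top$ changes $\|Z\|_F^2$ by
$$2\sigma_ia_i^\top Za_i+\|a_i\|^4\le w^2.$$
Removing an eigenpair lowers $\|Z\|_F^2$ by $\lambda^2$. Hence the records satisfy $\sum\lambda^2\le mw^2$. Each has $|\lambda|>\delta$, which gives the bounds on $|\mathcal C|$ and on $\mu(\mathcal C)=\sum|\lambda|$.

After Step 2,
$$\mu(\mathcal K)=\sum_i(1-\sigma_i)\|a_i\|^2\le\mu(\mathcal B).$$
Let $Z_i$ be the value of $Z$ after item $i$, negated if Step 2 negated the signs. Then $\|Z_i\|\le\delta$, and
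$$\sum_{k\le i}a_ka_k^\top-\sum_{k\le i}(1-\sigma_k)a_ka_k^\top-\sum_{\text{records up to step }i}\lambda uu^\top=Z_i.$$
Under $\pi$, each correction contributes exactly $\pi(\lambda uu^\top)$. The error on a suffix is thus $\pi(Z_m-Z_i)$ for some $i\ge0$, where $Z_0=0$. Its norm is at most $2\delta$.

**Cost.** We first compute the Gram matrix of the block. Using the scratch array, group the nonzeros by coordinate.

- A coordinate that occurs in $k\le\sqrt b$ items is handled directly in $O(k^2)$ time. These coordinates cost $O(z\sqrt b)$ in total.
- At most $z/\sqrt b$ coordinates remain. We write them densely, one chunk at a time, and apply Lemma 2. This costs $O((z/\sqrt b+b^\kappa)b^{1+\beta})$.

The matrix $Z$ acts within the span of the block. We can therefore run Halve in the coordinates of Section 2.1, with one $O(b^3)$ eigendecomposition per item. The same coordinates express each of the at most $m$ recorded vectors $u$ as a combination of the $a_i$. The vector $Ju$ is the same combination of the $Ja_i$. ∎

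### A.5 Proof of Theorem 1

In both settings $n\le dl/s_0\le d$. Setting (a) then follows from Lemma 5. Consider setting (b), where $r^3\ge l^2$, $r\le l$, and $lh\le b\le4l^2$.

**Rounds.** Step 1 deletes mass at most $nw_0=\mu/l$. The number of rounds is at most $\log_2(nl/b)\le h$, if there are any.

Before round $j$, the remaining items have total mass at most $\mu$, and each has mass greater than $w_{j-1}$. This follows by induction, because Halve does not increase the total mass and doubles the mass of each kept item. When the loop ends, every item has mass greater than $\mu/(2b)$, so at most $2b$ items remain.

Round $j$ involves at most $2\mu/w_j$ items. Since $w_j\le\mu/b$, it has at most
$$\frac{2\mu}{bw_j}+1\le\frac{3\mu}{bw_j}$$
blocks. By Lemma 6, each block contributes distance at most $2\delta_j$. A round therefore contributes at most $6\mu/(lh)$, and all rounds together at most $6\mu/l$.

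**Corrections.** A block produces at most
$$\frac{bw_j^2}{\delta_j^2}=\frac{l^2}{r^2}\le r$$
corrections. Since $\delta_j\ge w_j$, it also produces no more corrections than it has items. Its corrections thus form a packet. Their mass is at most $bw_j^2/\delta_j=lhw_j$.

Summing over blocks and rounds gives
$$\mu(\mathcal C)\le\frac{3\mu lh^2}{b}=\frac{3\mu l}{r^2}\le3\mu.$$
By Lemma 5, compressing $\mathcal C$ produces at most $4r$ items and adds distance at most
$$\frac{2\mu(\mathcal C)}r\le\frac{6\mu l}{r^3}\le\frac{6\mu}l.$$
The total distance is at most $(1+6+6)\mu/l$, and the output mass is at most $4\mu$.

**Cost.** Each round involves at most $dl$ nonzeros and at most $n$ blocks. We have $b^{\kappa+3}=O(s_0)$ and $ns_0\le dl$. All calls to Halve therefore take
$$O(h\,dl\,b^{1/2+\beta})=O(dl\,r^{1+\gamma}h^{2+\gamma})=O(dl\rho)$$
time, and each uses $O(dl)$ space.

The packets refer only to the input vectors and their images under $J$, with the scalings absorbed into the coefficients. Counted with multiplicity, they have at most $2hdl$ nonzeros and at most $2hn\le2d$ sparse rows. By Lemma 5, Step 3 takes $O(h^2dlr)=O(dl\rho)$ time and $O(dr)$ working space. The output consists of rescaled inputs and at most $4r$ dense vectors, so it fits in $O(dl)$ words. ∎

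### A.6 Proof of Lemma 7

**Group sizes.** Suppose Step 4 scans a batch with $m<8l$ heavy items. The created snapshots have total mass at most $l\theta_j+(16l-m)\theta_j/4$. By Lemma 4, the number of outputs is at most
$$m+2l+\frac{16l-m}2\le14l.$$
Hence every group has at most $16l$ items, and every queue has fewer than $144l$ items. This gives the space bound.

In both Steps 3 and 4, at least half of the items sent to $S_{j+1}$ have mass greater than $\theta_j/4$. Every queue receives its items in timestamp order.

**One layer.** Let $j<L$ be a layer from which a live item has been removed. Let $E_j^0$ be its residual just before the first such item is handled, possibly in the middle of a batch. Then
$$0\preceq E_j^0\prec\theta_jI,\qquad\operatorname{tr}E_j^0\le l\theta_j+16l\cdot\theta_j/4=5\cdot2^jN.$$
Let $D_j$ be the sum of the layer's shrinking losses since that moment. Let $\mathrm{In}_j$ be $\sum aa^\top$ over the live items removed from $S_j$, and let $\mathrm{Out}_j$ be the same sum over the live items appended to $S_{j+1}$. Outputs carry the timestamp of the input being handled, so
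$$\mathrm{In}_j-\mathrm{Out}_j=E_j-E_j^0+D_j.\tag{2}$$
A layer that has had no live removal has no live output. Taking traces in (2), we see that the live items ever appended to $S_j$ have total mass at most $\nu+5\cdot2^jN$, for every $j\le L$.

**The highest active layer.** Suppose a live item is removed from $S_j$ with $j\ge1$. At least $112l$ items stay in the queue, and all of them are live. Apart from at most $16l$ of them, they form whole groups. So at least $48l$ have mass greater than $\theta_{j-1}/4$, and their total mass exceeds $6\cdot2^jN$. Comparing with the previous bound gives $2^jN<\nu$. In particular, no live item is ever discarded from $S_L$.

If no live item has been removed from any queue, the accuracy claims are immediate. Otherwise, let $j^*<L$ be the highest layer with a live removal. Then $2^{j^*}N\le\nu$, also when $j^*=0$. Summing (2) over the layers gives
$$\sum_{\text{live in }\mathcal F}aa^\top-\sum_{\text{live in }\mathcal S}aa^\top=\sum_{j\le j^*}(E_j-E_j^0+D_j).$$

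Taking traces, the live mass in $\mathcal S$ plus $\sum_j\operatorname{tr}D_j$ is at most
$$\nu+\sum_{j\le j^*}5\cdot2^jN\le11\nu.$$
By Lemma 1, the right side of the identity therefore has norm at most
$$\sum_{j\le j^*}\theta_j+\frac{11\nu}l\le\frac{13\nu}l.$$

**Cost.** Step 4 involves at most $17l$ dense vectors. We compute their Gram matrix, run Scan and the shrinking step in coordinates in $O(l^3)$ time, and convert back with one matrix product. This costs $O(dl^2)$ by ordinary multiplication, since $l=O(d)$. In setting (b), Lemma 2 reduces the cost to $O(dl^{1+\beta})$, with $O(d)$ extra space.

Each execution of Step 4 lowers the number of stored items by at least $2l$. During $k$ insertions it therefore runs $O((k+lL)/l)$ times.

No layer outputs more items than it removes, so each layer removes $O(k+lL)$ items during these insertions. Masses are stored with the items, so Step 3 only compares numbers and moves pointers. This takes $O((k+lL)L)$ time in total, which is within the claimed bound because $L=O(d)$. ∎

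### A.7 Proof of Theorem 2

**Number of pieces.** A sealed buffer has size at most $dlL+d+s_0=O(dlL)$. Its unexpired items have mass at most $2NR$. Group the pieces into disjoint consecutive pairs $(\mathcal I,\mathcal I')$, with $\mathcal I$ the newer piece.

Since $\mathcal I$ could not be extended, either the pair has size greater than $dl$ or it has mass greater than $u(\mathcal I)$. The first case occurs $O(L)$ times. The second case doubles $u$, which stays in $[N,N+2NR]$, so it also occurs $O(L)$ times. Hence there are $O(L)$ pieces.

**Update time and space.** Compressing the pieces takes $O(dlL\rho)$ time by Theorem 1. Inserting the $O(qL)$ resulting items takes $O(qLd\varphi)$ time by Lemma 7, since $q\ge l$. In setting (a), $q\varphi=4l^2$. In setting (b), $q\varphi=O(l^{4/3+\beta}h^2)$. In both cases $q\varphi=O(l\rho)$.

A whole Flush, including the copying, therefore takes at most $C\,dlL\rho$ steps for a constant $C$. The next buffer is sealed only after items of total size at least $dlL$ have arrived, and by then the job has finished. Thus update $t$ takes $O((z_t+s_0)\rho)$ time in the worst case. At any moment we hold two buffers, two cascades, and the working space for one piece, which is $O(dlL)$ words in total.

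Setting (a) gives part (a). For part (b), take $c=2\kappa+8$, so that $d\ge\epsilon^{-c}$ implies $l^{2\kappa+6}=O(d)$. If $h\le l^{1/3}$, setting (b) gives the stated bound. If $h>l^{1/3}$, we use setting (a), whose rate satisfies $lh\le l^{2/3}h^2$ and so meets the same bound.

**Accuracy.** Let $\mu_W$ be the mass of the window. By Cauchy–Schwarz,
$$2N\le\mu_W\le\min\{2NR,\ 2\|X_W\|_F\|Y_W\|_F\}.$$

Every live input is either in a buffer or in a piece that has been inserted into the current cascade. The pieces that are entirely live have total mass at most $\mu_W$. At most one piece $\mathcal I$ contains both live and expired items. That piece has at least two items, and all items newer than it are live. Hence
$$\mu(\mathcal I)\le u(\mathcal I)\le N+\mu_W\le2\mu_W.$$
The pieces that contain a live item thus have total mass at most $3\mu_W$. All other pieces have no live output.

The error has three sources.

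1. By Theorem 1, compressing the pieces changes $P_\tau$ by at most $39\mu_W/l$. The live items inserted into the cascade have mass at most $12\mu_W$.
2. Lemma 7 applies with $\nu=12\mu_W$, because $N\le\nu\le24NR<2^LN$. The cascade adds error at most $156\mu_W/l$, and its live items have mass at most $132\mu_W$.
3. Together with the buffers, the query collects mass at most $133\mu_W$. Lemma 3 then adds error at most $133\mu_W/l$.

Since $A_WB_W^\top=\pi(B^\top B)$, we obtain
$$\|X_WY_W^\top-A_WB_W^\top\|\le\frac{328\,\mu_W}l\le\epsilon\|X_W\|_F\|Y_W\|_F.$$

**Query cost.** The query collects $O(dL)$ items with $O(dlL)$ nonzeros in total. By Lemma 3 and $L=O(d)$, it takes $O(dl^2L\log d)$ time and $O(dlL)$ space. The returned matrices have at most $l$ columns. ∎
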